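# Exact Consensus Margins for Low-pass Agents Under State-dependent Information Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether transmission weights that decay with distance reduce the gain and delay margins of a consensus protocol. The agents are identical and exchange relative positions over an undirected graph. Each is an integrator driven through a common delay and a stable all-pole filter that satisfies a convex low-pass condition. Any number of first-order lags is allowed, with nonnegative poles in discrete time.

For a fixed connected graph, we prove that consensus is global for all positive nonincreasing weights below a given bound if and only if it holds for all constant weights below that bound. This is true in discrete time and, for continuous weights, in continuous time. For finite-range weights, the same gain condition forces clustering, and an energy condition gives consensus from rest. In particular, we obtain the exact gain region of the discrete-time second-order protocol of Jing, Zheng and Wang. Three discrete-time examples show that the equivalence can fail for nonmonotone weights, for resonant agents, and for relative velocity feedback.

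**Keywords:** Multi-agent systems, state-dependent weights, gain margin, time delay, absolute stability.

## I. Introduction

Consensus protocols let a group of agents agree on a common state by exchanging information with their neighbors. A designer needs to know how large the coupling gain and the delay may be before agreement is lost. For constant weights on a connected undirected graph, the answer is classical, because the network splits into one scalar loop for each Laplacian eigenvalue. For example, single integrators with input delay $\tau$ agree if and only if $\tau\lambda_n<\pi/2$ [2]. The corresponding discrete-time bound is due to Levin and May [3].

In many models, however, the weights depend on the states. They decay with distance in the Cucker–Smale (C-S) model [4] and vanish beyond a fixed range in the Hegselmann–Krause (H-K) model [5]. The Laplacians met along a trajectory then need not commute, and the splitting is lost. Jing, Zheng and Wang [1] studied first- and second-order protocols with a general nonincreasing weight. Their discrete-time theorems impose gain restrictions that are generally stronger than the linear ones, and they note that their criteria are only sufficient. Delayed H-K models are also usually treated by sufficient conditions on the delay, as in the recent work [6]. This raises a question: *does the state dependence really cost any margin?*

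This is a network version of Aizerman's problem [7], whose answer is negative in general. In discrete time there are already counterexamples of order two [8]. The standard sufficient tests are the criterion of Popov [9] and its discrete-time form with a slope bound, due to Jury and Lee [10]. Popov's test was extended to nonlinearly coupled continuous-time networks, including delayed agents, in [11], [12].

These tests require a multiplier, and they do not say whether one exists all the way up to the linear margin. This is known for particular loops. The continuous-time integrator with delay is a familiar case, which we do not claim as new. The most general result we recall is that of Trukhan [13], for continuous-time scalar loops with up to five first-order lags.

We take the frequency-domain method from these works. Our new step is Lemma 1, which produces a multiplier at the exact linear margin for low-pass agents of every order and every delay, in both time domains. Its proof uses the real zeros of an auxiliary polynomial. In discrete time, the monotonicity of the weight assumed in [1] supplies the one-sided slope bound that the multiplier needs. For these agents, therefore, state dependence costs no margin. Section V gives the resulting conditions for the position-feedback protocols of [1], together with the counterexamples.

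**Notation:** $\|\cdot\|$ is the Euclidean norm and $\mathrm i$ is the imaginary unit. Matrices in $\mathbb R^{n\times n}$ act blockwise on $(\mathbb R^m)^n$. In discrete time, $\int_0^T$ means $\sum_{t=0}^{T-1}$, $L^2$ means $\ell^2$, and $\sigma$ is the forward shift. We write $\|g\|_T^2=\int_0^T\|g\|^2$.

## II. Problem Formulation

### A. Preliminaries of Graph Theory

Let $G=[G_{ij}]$ be the adjacency matrix of an undirected graph on $n\ge2$ agents. Its Laplacian $L_G$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. The weight $\alpha$ satisfies one of the following assumptions, taken from [1].

*Assumption 1 (fixed connectivity):* The graph is connected, and $\alpha:[0,\infty)\to(0,\infty)$ is nonincreasing.

*Assumption 2 (state-dependent connectivity):* The graph is complete, so $\lambda_n=n$. The function $\alpha$ is nonincreasing, positive on $[0,R^2)$ and zero on $[R^2,\infty)$.

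For $x=(x_1,\dots,x_n)\in(\mathbb R^m)^n$, let $L_x$ be the Laplacian with weights $G_{ij}\alpha(\|x_i-x_j\|^2)$. Put $\Lambda=\alpha(0)\lambda_n$. Since $0\preceq L_x\preceq\alpha(0)L_G\preceq\Lambda I$, we have
$$\|L_xx\|^2\le\Lambda\,x^TL_xx. \tag{1}$$
We also use
$$w(s)=\int_0^s\alpha(r)\,dr,\qquad V(x)=\frac12\sum_{i<j}G_{ij}\,w(\|x_i-x_j\|^2),$$
and the disagreement $p_i=x_i-\frac1n\sum_jx_j$. It satisfies $\|p\|^2=\frac1n\sum_{i<j}\|x_i-x_j\|^2$.

### B. Systems and Consensus

We consider continuous-time agents
$$f(d/dt)\,y_i(t)=u_i(t-\tau),\qquad y_i=\dot x_i, \tag{2}$$
and discrete-time agents
$$f(\sigma)\,y_i(t)=u_i(t-\tau),\qquad y_i(t)=x_i(t+1)-x_i(t). \tag{3}$$
In (2), $f$ is a real Hurwitz polynomial with $f(0)>0$. In (3), $f$ is a real Schur polynomial with $f(1)>0$, and $\tau$ is an integer. In both cases $\tau\ge0$, and $f$ may be constant. For $t\geq0$ the protocol is
$$u_i=\sum_jG_{ij}\,\alpha(\|x_i-x_j\|^2)(x_j-x_i),\qquad\text{that is,}\quad u=-L_xx. \tag{4}$$

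The initial data consist of $x(0)$, the initial state of the filter, and a bounded input on $[-\tau,0)$. The agents *start at rest* if the last two vanish. *Consensus is global* if, along every solution, all the $x_i$ converge to a common point and $y\to0$.

In (2) we assume $\tau>0$ or $\deg f\ge2$. The two remaining cases need no gain restriction [1, Theorems 1 and 2].

The following symbols let us treat both time domains together.

| | $\epsilon$ | range of $\omega$ | $F(\omega)$ | $\delta(\omega)$ | $F_0$ |
|---|---|---|---|---|---|
| (2) | $0$ | $(0,\infty)$ | $e^{\mathrm i\tau\omega}f(\mathrm i\omega)$ | $-\mathrm i\omega$ | $f(0)$ |
| (3) | $1$ | $(0,\pi]$ | $e^{\mathrm i\tau\omega}f(e^{\mathrm i\omega})$ | $1-e^{\mathrm i\omega}$ | $f(1)$ |

Put $\nu=|\delta|^2$. Then $|F|^2=N(\nu)$ for a polynomial $N$.

*Assumption 3 (low-pass agents):* Either $N$ is nondecreasing and convex on the range of $\nu$, or the agents are of the form (3) with $\tau=0$ and $\deg f=1$.

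The condition on $N$ does not involve $\tau$ and is preserved under products. It holds for the factors $Ts+1$ with $T>0$ and $s^2+2\zeta\Omega s+\Omega^2$ with $\Omega>0$ and $\zeta\ge1/\sqrt2$. In discrete time it holds for $z-\beta$ with $0\le\beta<1$.

Let $\phi(\omega)$ be the continuous argument of $F$ with $\phi(0^+)=0$. Since $f$ is stable, $\phi$ is increasing, and strictly so unless $F$ is constant. Define $\omega_0$ and $\Lambda^*$ by
$$\phi(\omega_0)+\frac{\epsilon\omega_0}{2}=\frac\pi2,\qquad \Lambda^*=|\delta(\omega_0)F(\omega_0)|. \tag{5}$$
Then $\delta F=\Lambda^*$ at $\omega_0$. Hence $\cos\omega_0t$ solves the scalar loop closed by $u=-\Lambda^*x$.

### C. Useful Lemmas

The two lemmas below are proved in the Appendix. Both concern only the linear part of the agents.

**Lemma 1.** Under Assumption 3, there is $q\ge0$ such that, for all $\omega$,
$$\Lambda^*\operatorname{Re}\frac1{\delta F}-q\operatorname{Re}\frac1F+\frac{\epsilon q\Lambda^*}{2|F|^2}\le1. \tag{6}$$

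We fix such a $q$ for the rest of the paper.

**Lemma 2.** Under Assumption 3, drive the agents for $t\ge0$ by any locally square integrable input $u=-g$. Put
$$J_T=\int_0^T\Big(\Lambda^*x^Tg-\|g\|^2+q\,g^Ty+\frac{\epsilon q\Lambda^*}{2}\|y\|^2\Big).$$
There are a vector $x^*$ and a constant $c_0\geq 0$, independent of $g$ and $T$, such that the following hold with $\eta(t)=x^*-F_0^{-1}\int_0^tg$.

1. For all $T$,
$$J_T\le\frac{\Lambda^*F_0}{2}\big(\|x^*\|^2-\|\eta(T)\|^2\big)+c_0(1+\|g\|_T).$$
2. If $g\in L^2$, then $x-\eta\to0$. If $g$ is bounded, so is $y$. If $g\to0$, then $y\to0$.
3. If the agents start at rest, then $c_0=0$ and $x^*=x(0)$.

## III. Consensus of Continuous-time Multi-agent Systems

### A. Continuous State-dependent Transmission Weight

In this section $\alpha$ is continuous. Solutions exist for all time because $\|L_xx\|\le\Lambda\|x\|$, and our statements apply to every solution. Define
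$$E(x)=2qV(x)+\Lambda^*F_0\|p\|^2 .$$

**Proposition 1.** Consider (2) with (4) under Assumption 3. Let $\alpha$ be continuous and satisfy Assumption 1 or 2, and suppose $\Lambda<\Lambda^*$. Then $x$ is bounded, $y\to0$, $x^TL_xx\to0$, and the average of the $x_i$ converges. If the agents start at rest, the limit of the average is its initial value, and
$$\limsup_{t\to\infty}E(x(t))\le E(x(0)). \tag{7}$$

*Proof.* Let $g=L_xx$ and $I_T=\int_0^Tx^Tg\ge0$. Since $\dot V=g^Ty$, inequality (1) gives
$$J_T\ge(\Lambda^*-\Lambda)I_T+q\big(V(x(T))-V(x(0))\big). \tag{8}$$
It also gives $\|g\|_T^2\le\Lambda I_T$. Combining this with Lemma 2, we obtain
$$
\begin{aligned}
&(\Lambda^*-\Lambda)I_T+qV(x(T))+\frac{\Lambda^*F_0}{2}\|\eta(T)\|^2\\
&\qquad\le qV(x(0))+\frac{\Lambda^*F_0}{2}\|x^*\|^2+c_0\big(1+\sqrt{\Lambda I_T}\big).
\end{aligned}\tag{9}
$$
Hence $I_\infty<\infty$, $g\in L^2$, and $\eta$ is bounded. By Lemma 2, $x-\eta\to0$. Thus $x$ is bounded, and so are $g$ and $y$.

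The function $x^TL_xx$ is therefore uniformly continuous and integrable, so it tends to zero. By (1), $g\to0$, and then $y\to0$.

Since $\sum_ig_i=0$, the average of the $\eta_i$ is constant, and the average of the $x_i$ converges to it. If the agents start at rest, put $c_0=0$ and $x^*=x(0)$ in (9). Subtracting the contribution of the constant average from both sides and using $x-\eta\to0$ gives (7). ∎

### B. Consensus with Fixed Connectivity of Networks

**Theorem 1.** Consider (2) with (4) on a connected undirected graph, under Assumption 3. For any $\bar\alpha>0$, the following are equivalent.

(i) Consensus is global for every continuous $\alpha$ satisfying Assumption 1 with $\alpha(0)\le\bar\alpha$.

(ii) Consensus is global for every constant weight in $(0,\bar\alpha]$.

(iii) $\bar\alpha\lambda_n<\Lambda^*$.

*Proof.* Clearly (i) implies (ii).

If (iii) fails, take $\alpha\equiv\Lambda^*/\lambda_n$, an eigenvector $\xi$ of $L_G$ for $\lambda_n$, and $b\in\mathbb R^m\setminus\{0\}$. By (5),
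$$x_i(t)=\xi_i\,b\cos\omega_0t \tag{10}$$
is a solution. Hence (ii) fails.

Suppose (iii) holds, and take $\alpha$ as in (i). By Proposition 1, all distances are bounded by some $D$. Then $x^TL_xx\ge\alpha(D^2)\lambda_2\|p\|^2$, so $p\to0$. Since the average converges and $y\to0$, consensus is reached. ∎

**Remark 1.** If $\alpha$ is continuous at zero, the linearization at consensus has the constant weight $\alpha(0)$. Its scalar loops are unstable at every gain $\lambda>\Lambda^*$.

To see this, regard $H=\delta F$ as an analytic function of $s=\mathrm i\omega$. The characteristic equation is $H(s)=\lambda$. At a root on the imaginary axis, $\operatorname{Re}(H'/H)=\phi'+\epsilon/2>0$. Hence such roots always move to the right as $\lambda$ grows, and there is one at $\lambda=\Lambda^*$.

Thus Theorem 1 implies, for each such weight separately, that exponential stability of the linearized disagreement dynamics gives global consensus. The same applies to Theorem 3 below.

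### C. Consensus with State-dependent Connectivity of Networks

Under Assumption 2, $E(x)=\sum_{i<j}\widetilde w(\|x_i-x_j\|^2)$, where
$$\widetilde w(s)=q\,w(s)+\frac{\Lambda^*F_0}{n}\,s .$$

**Theorem 2.** Consider (2) with (4) under Assumptions 2 and 3, with $\alpha$ continuous and $n\alpha(0)<\Lambda^*$.

(i) Every solution is bounded and satisfies $y\to0$. For each pair, either $\|x_i-x_j\|\to0$ or $\liminf_{t\to\infty}\|x_i-x_j\|\ge R$.

(ii) The average consensus is reached if the agents start at rest and
$$\sum_{i<j}\widetilde w(\|x_i(0)-x_j(0)\|^2)<(n-1)\,\widetilde w(R^2). \tag{11}$$

Neither $n\alpha(0)<\Lambda^*$ nor (11) can be replaced by a weak inequality.

*Proof.* By Proposition 1, $\alpha(\|x_i-x_j\|^2)\|x_i-x_j\|^2\to0$. So for each small $\theta>0$, the distance eventually avoids $[\theta,R-\theta]$. Since its increments over intervals of length at most one tend to zero, it eventually stays on one side. This proves (i).

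The relation $\|x_i-x_j\|\to0$ is an equivalence relation. If it has more than one class, then at least $n-1$ pairs lie in different classes, as in [1, Lemma 5]. Then $\liminf E\ge(n-1)\widetilde w(R^2)$, which contradicts (7) and (11). This proves (ii).

If $\alpha=\Lambda^*/n$ near zero, then (10) with small $b$ violates (i). Finally, $n-1$ coincident agents and one agent at distance $R$ form an equilibrium with equality in (11). ∎

## IV. Consensus of Discrete-time Multi-agent Systems

### A. A Lyapunov-like Function

In this section $\alpha$ may be discontinuous. The identity $\dot V=g^Ty$ is no longer available, and monotonicity takes its place.

**Proposition 2.** Consider (3) with (4) under Assumption 3. Let $\alpha$ satisfy Assumption 1 or 2, and suppose $\Lambda<\Lambda^*$. Then all the conclusions of Proposition 1 hold.

*Proof.* Since $\alpha$ is nonincreasing, $w(s')\le w(s)+\alpha(s)(s'-s)$ for all $s,s'\geq 0$. This is the inequality of [1, Proposition 1(3)] for the integral $w$. Summing over the edges gives, with $g=L_xx$,
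$$V(x+y)-V(x)\le g^Ty+\frac12y^TL_xy\le g^Ty+\frac{\Lambda^*}{2}\|y\|^2 .$$
Together with (1), this proves (8) for $\epsilon=1$. Hence (9) holds as well. The summable sequence $x^TL_xx$ tends to zero, and the rest of the proof of Proposition 1 is unchanged. ∎

### B. Consensus with Fixed Connectivity of Networks

**Theorem 3.** Consider (3) with (4) on a connected undirected graph, under Assumption 3. For any $\bar\alpha>0$, the following are equivalent.

(i) Consensus is global for every $\alpha$ satisfying Assumption 1 with $\alpha(0)\le\bar\alpha$.

(ii) Consensus is global for every constant weight in $(0,\bar\alpha]$.

(iii) $\bar\alpha\lambda_n<\Lambda^*$.

*Proof.* The sequence (10) is a solution for the weight $\Lambda^*/\lambda_n$, and it does not converge since $0<\omega_0\le\pi$. Thus (i) implies (ii), and (ii) implies (iii). Under (iii), Proposition 2 gives a bound $D$ on all distances and $\alpha(D^2)\lambda_2\|p\|^2\le x^TL_xx\to0$. This proves (i). ∎

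### C. Consensus with State-dependent Connectivity of Networks

**Theorem 4.** Consider (3) with (4) under Assumptions 2 and 3, with $n\alpha(0)<\Lambda^*$. Then all the statements of Theorem 2 hold, without continuity of $\alpha$.

*Proof.* Use Proposition 2 in the proof of Theorem 2. Since $y\to0$, a distance cannot jump across $[\theta,R-\theta]$ at large times. ∎

## V. Applications and Examples

### A. Applications to the Transmission Law of C-S Model

We first evaluate (5) for the four position-feedback protocols of [1], allowing a delay in the coupling term.

**Corollary 1.** Let Assumption 1 hold, with $\alpha$ continuous in cases 1 and 2, and put $\Lambda=\alpha(0)\lambda_n$. Each condition below gives global consensus under (4). In each case, a constant weight attaining equality fails.

1. For $\dot x_i=u_i(t-\tau)$ with $\tau>0$, the condition is $\tau\Lambda<\pi/2$.

2. For $\dot x_i=v_i$, $\dot v_i=-kv_i+u_i(t-\tau)$ with $k,\tau>0$, it is
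$$\Lambda<\omega_0\sqrt{\omega_0^2+k^2},$$
where $\omega_0$ is the least positive root of $\omega\tan\tau\omega=k$.

3. For $x_i(t+1)=x_i(t)+hu_i(t-\tau)$ with $h>0$, it is
$$h\Lambda<2\sin\frac{\pi}{4\tau+2}.$$

4. Let $k_1,k_3>0$ and consider
$$x_i(t+1)=x_i(t)+k_1v_i(t),\qquad v_i(t+1)=(1-k_2)v_i(t)+k_3u_i(t-\tau).$$
For $\tau=0$ and $0<k_2<2$, the condition is
$$k_1k_3\,\alpha(0)\lambda_n<k_2. \tag{12}$$
For any $\tau$ and $0<k_2\le1$, it is
$$k_1k_3\Lambda<2\sin(\omega_0/2)\,|e^{\mathrm i\omega_0}-1+k_2|,$$
where $\omega_0$ solves $(\tau+\frac12)\omega+\arg(e^{\mathrm i\omega}-1+k_2)=\pi/2$.

*Proof.* Take $f=1$, $f=s+k$, $f=1/h$ and $f=(z-1+k_2)/(k_1k_3)$, respectively, and apply Theorems 1 and 3. The value of $\Lambda^*$ in (12) is computed in Step 1 of the proof of Lemma 1. ∎

For the C-S weight $\alpha(s)=H_0/(1+s)^\beta$ on the complete graph, $\Lambda=nH_0$. The conditions therefore do not depend on the decay rate $\beta\ge0$.

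Theorem 7 of [1] requires $k_2<k_1+1$ and, among other things,
$$k_3<\frac{k_2}{d_{\max}\alpha(0)(k_1+1)},$$
where $d_{\max}$ is the maximum degree. Condition (12) removes the first restriction. Since $\lambda_n\le2d_{\max}$, its bound on $k_3$ is at least $(k_1+1)/(2k_1)$ times the one above, and this factor is unbounded as $k_1\to0$. For the six-agent example of [1], with $\alpha(0)=k_1=1$ and $k_2=1.5$, the bound on $k_3$ rises from $0.15$ to the exact value $0.25$.

### B. Applications to Opinion Dynamics and Rendezvous

Take the bounded confidence weight, equal to $1$ on $[0,R^2)$ and to $0$ elsewhere, in case 3. By Theorem 4, the opinions cluster as in Theorem 2(i) whenever
$$hn<2\sin\frac{\pi}{4\tau+2}.$$
At equality there is a persistent oscillation.

For rendezvous, take case 4 with $\tau=0$, $0<k_2<2$ and any weight satisfying Assumption 2. If $k_1k_3n\alpha(0)<k_2$, agents starting at rest meet at their centroid whenever (11) holds. Up to a positive factor, the function in (11) is then
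$$\widetilde w(s)=(2-k_2)\,w(s)+\frac{k_2^2}{k_1k_3n}\,s .$$

### C. Examples in Which a Margin Is Lost

Each example has two scalar agents, no delay, and $e=x_1-x_2$.

**Example 1 (nonmonotone weight).** In case 4, take $k_1=1$ and $k_2=k_3=1/2$. Then
$$e_{t+2}-\tfrac32e_{t+1}+\tfrac12e_t=-\alpha(e_t^2)e_t,$$
and every constant weight in $(0,1/2)$ gives consensus. Choose a continuous $\alpha$ with values in a compact subset of $(0,1/2)$ and
$$\alpha(5^2)=\tfrac15,\quad \alpha(22^2)=\tfrac{21}{44},\quad \alpha(29^2)=\tfrac{11}{58},\quad \alpha(40^2)=\tfrac9{20}.$$
The sequence $40,40,22,-5,-29$, continued by $e_{t+5}=-e_t$, is a solution. So monotonicity cannot be dropped in Theorem 3.

**Example 2 (resonant agents).** The Schur polynomial $f=2(z^2+0.32z+0.96)$ violates Assumption 3. It gives
$$e_{t+3}-0.68e_{t+2}+0.64e_{t+1}-0.96e_t=-\alpha(e_t^2)e_t .$$
Every constant weight $\lambda\in(0,1]$ gives consensus by Jury's test. Indeed, with $a=\lambda-0.96$ we have $0<\lambda<3.28$ and $1-a^2>|0.64+0.68a|$.

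Now take a nonincreasing weight with $\alpha(0)=\alpha(1)=1$ and $\alpha(4)=0.1$. Then $1,2,-1,-2$ repeats periodically. So Assumption 3 cannot be dropped.

**Example 3 (relative velocity feedback).** The dynamic protocol of [1, Theorem 3] is treated there only in continuous time. Consider its discrete-time version
$$
\begin{aligned}
x_i(t+1)&=x_i(t)+v_i(t),\\
v_i(t+1)&=v_i(t)+\sum_jG_{ij}\,\alpha(\|x_i-x_j\|^2)\Big[\tfrac12(x_j-x_i)+(v_j-v_i)\Big].
\end{aligned}
$$
Then
$$e_{t+2}-2e_{t+1}+e_t=-\alpha(e_t^2)(2e_{t+1}-e_t).$$
For every constant weight in $(0,4/3)$, we have $e\to0$. Take instead a nonincreasing weight equal to $6/5$ on $[0,1]$ and to $2/5$ on $[9,\infty)$. Then $1,3,-1,-3$ repeats periodically, although the condition $\int_0^\infty\alpha(s)\,ds=\infty$ of [1] holds.

## VI. Conclusion

We have determined the gain and delay margins of position-feedback consensus for identical low-pass agents on undirected graphs with nonincreasing state-dependent weights. They coincide with the margins for constant weights, for every order of the agents, in discrete time and, for continuous weights, in continuous time. For finite-range weights, the same margins guarantee clustering.

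Two cases close to [1] are not settled here. One is the discrete-time second-order protocol with a delay and $1<k_2<2$. The other is the exact gain region of the discrete-time dynamic protocol, which by Example 3 is smaller than the linear one.

## Appendix: Proofs of the Lemmas

### Proof of Lemma 1

In discrete time, replace $f$ by the Schur polynomial $z^\tau f$. In continuous time, assume $\tau=0$ until Step 5. Thus $F$ comes from a stable polynomial, whose degree we call $r$.

Write $1/\delta=\epsilon/2+\mathrm ic$. Here $c=1/\omega$ in continuous time and $c=\frac12\cot(\omega/2)$ in discrete time, so $c$ is nonnegative and decreasing. Put
$$A=\operatorname{Re}F,\qquad S=c\operatorname{Im}F,\qquad B=S+\frac\epsilon2A .$$
These are polynomials in $\nu$. We have $\operatorname{Re}(1/F)=A/N$ and $\operatorname{Re}(1/(\delta F))=B/N$. Hence (6) is equivalent to
$$\Psi:=N-P-\frac{\epsilon q\Lambda^*}{2}\ge0,\qquad\text{where } P=\Lambda^*B-qA .$$

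Let $\nu_0=\nu(\omega_0)$. There $F=\Lambda^*/\delta$, so $A=\epsilon\Lambda^*/2$ and $\Lambda^*B=N$. Thus $\Psi(\nu_0)=0$ for every $q$.

*Step 1: discrete time with $r\le1$.* If $r=0$, then $\Lambda^*=2F_0$ and $\Psi\equiv0$ for every $q$.

If $r=1$, write $F=\gamma(z-\beta)$ with $z=e^{\mathrm i\omega}$, $\gamma>0$ and $|\beta|<1$. The equation $\gamma(1-z)(z-\beta)=\Lambda^*$ has the two roots $e^{\pm\mathrm i\omega_0}$. Their product is one, so $\Lambda^*=\gamma(1-\beta)$. Moreover,
$$A=\gamma(\cos\omega-\beta),\qquad B=\gamma\Big(\cos\omega+\frac{1-\beta}{2}\Big),\qquad N=\gamma^2(1+\beta^2-2\beta\cos\omega).$$
The choice $q=\gamma(1+\beta)>0$ gives $\Psi\equiv0$.

From now on $r\ge2$, and $N$ is nondecreasing and convex.

*Step 2: choice of $q$.* Let $d=\lfloor r/2\rfloor$ in continuous time and $d=r$ in discrete time. The phase $\phi$ increases strictly from $0$ to $r\pi/2$ or $r\pi$, respectively.

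The polynomial $A$ has degree at most $d$ and vanishes at the points $a_1<\dots<a_d$ where $\phi=(j-\frac12)\pi$. These are therefore all its zeros, and they are simple.

The polynomial $S$ has degree at most $\lfloor(r-1)/2\rfloor$ or $r$, respectively. It vanishes at that many points, namely where $\phi=\pi,2\pi,\dots$. Hence all its zeros are real and exceed $a_1$. Also $S(a_j)$ has sign $(-1)^{j-1}$.

Both $A$ and $S$ are positive on $(0,a_1)$, and $\nu_0\le a_1$ by (5). Their factorizations give $A'(\nu_0)<0$ and $S'(\nu_0)\le0$, and hence $B'(\nu_0)\le0$. We may therefore take
$$q=\frac{N'(\nu_0)-\Lambda^*B'(\nu_0)}{-A'(\nu_0)}\ge0 .$$
With this choice,
$$\Psi(\nu_0)=\Psi'(\nu_0)=0,\qquad P'(\nu_0)=N'(\nu_0)\ge0 .$$

If $d=1$, then $P$ is affine and $\Psi$ is convex, so $\Psi\ge0$. Assume now $d\ge2$.

*Step 3: low frequencies.* We have $\deg P\le d$, and the values $P(a_j)=\Lambda^*S(a_j)$ alternate in sign. Hence $P$ has zeros $b_j\in(a_j,a_{j+1})$ for $1\le j\le d-1$. By Rolle's theorem, $P'$ has $d-2$ distinct zeros larger than $b_1$.

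Since $P(a_1)>0=P(b_1)$, the derivative $P'$ is negative somewhere in $(a_1,b_1)$. As $P'(\nu_0)\ge0$, it has a further zero $\nu_c\in[\nu_0,b_1)$. These $d-1$ zeros are all the zeros of $P'$, and they are simple. Consequently $P'<0$ on $(\nu_c,b_1]$, while $P'$ is positive and decreasing on $(-\infty,\nu_c)$.

Thus $P$ is concave on $[0,\nu_c]$, and $\Psi$ is convex there with a double zero at $\nu_0$. On $[\nu_c,b_1]$, $\Psi$ is increasing. It follows that $\Psi\ge0$ on $[0,b_1]$.

*Step 4: high frequencies.* Put
$$\mu=q-\frac{\epsilon\Lambda^*}{2},\qquad \varrho=\sqrt{(\Lambda^*c)^2+\mu^2},\qquad \psi=\arctan\frac{\mu}{\Lambda^*c}.$$
Then
$$P=\sqrt N\,(\Lambda^*c\sin\phi-\mu\cos\phi)\le\sqrt N\,\varrho ,$$
and $P=\sqrt N\varrho\sin(\phi-\psi)$ wherever $c>0$.

As $\omega\to0$, we have $\phi-\psi\to0$. At $\nu=b_1$, we have $\phi\in(\pi/2,3\pi/2)$, $|\psi|<\pi/2$ and $P=0$, so $\phi-\psi=\pi$. Hence $\phi-\psi=\pi/2$ at some $\omega_1$ with $\nu(\omega_1)<b_1$. At this frequency Step 3 reads
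$$\frac{\varrho}{\sqrt N}+\frac{\epsilon q\Lambda^*}{2N}\le1 .$$
The left side is nonincreasing in $\omega$, so the inequality holds for all $\omega\ge\omega_1$. Since $P\le\sqrt N\varrho$, we get $\Psi\ge0$ there too.

*Step 5: continuous-time delay.* Let $\tau>0$. For $k\ge2$, the Hurwitz polynomial $f_k(s)=f(s)(1+\tau s/k)^k$ satisfies Assumption 3. By Steps 2–4, it satisfies (6) with its own constants $\Lambda_k^*$ and $q_k\ge0$.

The functions $f_k(\mathrm i\omega)$ and their phases converge locally uniformly to $F$ and $\phi$. Since $\phi$ is strictly increasing, $\Lambda_k^*\to\Lambda^*$. At the frequency where $\phi=\pi$, we have $\operatorname{Re}(1/F)<0$, so (6) shows that the $q_k$ are bounded. Passing to a convergent subsequence proves (6) for $F$. ∎

### Proof of Lemma 2

Extend $g$ by zero to negative times. Variation of constants gives
$$y=y^0-\kappa*g .$$
Here $y^0$ is the response to the initial data, including the input on $[-\tau,0)$. It decays exponentially and vanishes for a start at rest. The kernel $\kappa$ is the causal, exponentially decaying impulse response of $1/F$. It is a point mass when $f$ is constant, and its total mass is $1/F_0$.

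Let $x^*=x(0)+\int_0^\infty y^0$. Integrating or summing $y$ gives
$$x=\eta+K*g-\int_t^\infty y^0 .$$
In continuous time, $K(t)=\kappa((t,\infty))$. In discrete time, $K(0)=0$ and $K(t)=\sum_{j\ge t}\kappa(j)$ for $t\ge1$. In both cases $K$ decays exponentially, and its frequency response is
$$\widehat K=\frac1{\delta F}-\frac1{\delta F_0},\qquad\text{so}\qquad \operatorname{Re}\widehat K=\operatorname{Re}\frac1{\delta F}-\frac{\epsilon}{2F_0}.$$
The convolution of two $L^2$ functions tends to zero. Statement 2 follows from this and from the formula for $y$.

From the definition of $\eta$,
$$\int_0^T\eta^Tg=\frac{F_0}{2}\big(\|x^*\|^2-\|\eta(T)\|^2\big)+\frac{\epsilon}{2F_0}\|g\|_T^2 .$$
Substitute the formulas for $x$ and $y$ into $J_T$. By the Cauchy–Schwarz inequality, the remaining terms that contain $y^0$ are bounded by $c_0(1+\|g\|_T)$, with $c_0=0$ if $y^0=0$. Hence
$$J_T\le\frac{\Lambda^*F_0}{2}\big(\|x^*\|^2-\|\eta(T)\|^2\big)+c_0(1+\|g\|_T)+Q_T,$$
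where
$$Q_T=\int_0^T\Big[\Lambda^*g^T(K*g)+\Big(\frac{\epsilon\Lambda^*}{2F_0}-1\Big)\|g\|^2-q\,g^T(\kappa*g)+\frac{\epsilon q\Lambda^*}{2}\|\kappa*g\|^2\Big].$$

By causality, we may set $g=0$ on $[T,\infty)$ without changing $Q_T$. Extending the integral to infinity then adds only the nonnegative tail of the last term. By Parseval's identity, the extended integral is a quadratic form in $g$ with symbol
$$\Lambda^*\operatorname{Re}\frac1{\delta F}-1-q\operatorname{Re}\frac1F+\frac{\epsilon q\Lambda^*}{2|F|^2}.$$
This is nonpositive by Lemma 1. Hence $Q_T\le0$, which proves statements 1 and 3. ∎
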